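\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\calerr}{calerr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\signs}{signs}
\DeclareMathOperator{\passes}{passes}
\newcommand{\E}{\mathbb E}
\newcommand{\Select}{\textsf{select}}

\title{Sequential Calibration on Every Time Window\\ with Exponent $0.592$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasters that beat the classical $T^{2/3}$ bound on cumulative
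$\ell_1$-calibration error do so by making new errors that cancel old ones.
Their guarantees are therefore stated for the whole history, and need not hold,
at the appropriate scale, for an observer who sees only part of it.
We construct one forecaster whose calibration error is
$\widetilde O(|I|^{0.592})$ on every time interval $I$ simultaneously, with high
probability against any adaptive adversary. We know of no earlier guarantee of
this form with any exponent below one. Even for the single interval $[1,T]$, the
result improves the exponent $0.66295$ of Dai and Fishelson and the exponent
$0.60791$ of Noarov, and it is within $0.012$ of Noarov's lower bound.
The proof rests on a new labeling strategy for sign preservation, analyzed
through the expected maximum of a height profile perturbed by fractional Gaussian
noise, and on a reduction that keeps the cancellation of old errors from
concentrating in short intervals.
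\end{abstract}

\section{Introduction}

Calibration asks that stated probabilities be borne out by frequencies. In the
\emph{sequential calibration} problem, a forecaster announces $p_t\in[0,1]$ in
each round $t$, while an adversary who knows the past, but not $p_t$, picks an
outcome $y_t\in\{0,1\}$. For an interval $I$ of rounds, which we call a
\emph{window}, the $\ell_1$-calibration error is
\[
  \calerr(I):=\sum_{p\in[0,1]}\Bigl|\sum_{t\in I:\,p_t=p}(y_t-p)\Bigr|.
\]

Work on rates has concentrated on the window $[1,T]$. Foster and Vohra
\cite{FV} achieved error $O(T^{2/3})$, and Qiao and Valiant \cite{QV} showed that
$O(\sqrt T)$ is impossible. Dagan et al.\ \cite{DDFGKO} proved that the optimal
exponent $\gamma^*$ is less than $2/3$, and Dai and Fishelson \cite{DF} made this
explicit with $\gamma^*<0.66295$. Chen \cite{Chen}, Zou \cite{Zou} and Noarov
\cite{Noarov} have since narrowed the range. The last two characterize $\gamma^*$
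by a combinatorial game, and the best of these bounds are Noarov's,
\[
  0.58008<\gamma^*<0.60791 .
\]

All of the improvements on $2/3$ use cancellation. If the forecast $p$ has been
too low in the past, the forecaster announces $p$ again at a time when it is too
high. The two errors cancel on $[1,T]$, but a user who arrives between them sees
only the second. The same concern applies to an audit of the last month, or to a
score that discounts the past. Such partial views can destroy the gain entirely.
Collina et al.\ \cite{CLNR} show that being calibrated on $O(\log^3T)$ suitably
chosen subsequences already costs $\widetilde\Omega(T^{2/3})$. This raises the
question we study: can a forecaster beat the exponent $2/3$ on every window at
once, with each window judged by its own length?

\subsection{Our contributions}

It can, and with a smaller exponent than those listed above for $[1,T]$.

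\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that for every $\delta\in(0,1)$ some
randomized forecaster has the following guarantee against every adversary. With
probability at least $1-\delta$, for all integers $1\le s\le t$ simultaneously,
\[
  \calerr([s,t])\le C\,(t-s+1)^{0.592}\log^8(2t/\delta).
\]
\end{theorem}

The forecaster is not told a horizon. The lower bound of \cite{Noarov} applies to
the window $[1,T]$, so the exponent cannot be lowered by $0.012$. We do not
determine the optimal exponent, either for one window or for all of them.

The theorem covers every discount factor as well.

\begin{corollary}\label{cor:discount}
On the event of Theorem~\ref{thm:main}, for all $t\ge1$ and all $q\in(0,1)$,
\[
  \sum_p\Bigl|\sum_{u\le t:\,p_u=p}q^{t-u}(y_u-p)\Bigr|
  \le C\,(1-q)^{-0.592}\log^8(2t/\delta).
\]
\end{corollary}

\begin{proof}
Let $G\ge1$ be geometric with mean $1/(1-q)$, so that $q^{t-u}=\Pr(G>t-u)$. By
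the triangle inequality, the left side is at most the expected calibration error
of the last $\min(G,t)$ rounds. Apply Theorem~\ref{thm:main} and Jensen's
inequality.
\end{proof}

\paragraph{Related work and approach.}
Guarantees on all intervals were studied for regret by Hazan and Seshadhri
\cite{HS}, and Daniely et al.\ \cite{DGS} call them \emph{strongly adaptive} when
they scale with the length of the interval. For calibration on a fixed grid of
$m$ forecasts, the subsequence guarantees of Noarov et al.\ \cite{NRRX} give
error $\widetilde O(|I|/m+\sqrt{m|I|})$ on every window. This is of order
$|I|^{2/3}$ only for $|I|$ near $m^3$. The difficulty is that short windows need
few distinct forecasts while long windows need precise ones. Huang et al.\
\cite{HMRZ} refine the grid adaptively, with the different aim of reducing the
error on $[1,T]$ for benign sequences.

We follow the plan of Dai and Fishelson \cite{DF}. We prove a bound for a
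sign-preservation game with separate exponents for space and time, transfer it to
calibration, and then choose parameters. The game is due to Qiao and Valiant
\cite{QV}. Its use for upper bounds, through alternating removal and placement of
error, is due to Dagan et al.\ \cite{DDFGKO}. Both \cite{DDFGKO} and \cite{DF}
strengthen their induction by trading surviving pluses against surviving minuses.
For us this trade-off is the central quantity, because a long window may object
to a plus while a short window objects to a minus.

\paragraph{A labeling strategy without recursion.}
Our basic labeler keeps one real height per cell and raises the height of each
requested cell. Its potential is the expected maximum of the heights plus a random
path. Such potentials are familiar from following the perturbed leader \cite{KV},
and the growing profile was suggested by the local time of the true self-repelling
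motion \cite{TW}. (Random walks also appear in the lower bound of
\cite{Noarov}.) An ordinary random walk as the path leads to the exponent $3/5$.
A path with negatively correlated increments, analyzed by Gaussian
hypercontractivity, leads to $0.592$.

\paragraph{A passage to calibration on all windows.}
Our forecaster either accepts a signed error at the current resolution or moves to
a finer one. This choice, the way it is charged, and the analysis of an account
through its last excursion come from Zou's reduction for $[1,T]$ \cite{Zou}. We
show that with our labeler it bounds the \emph{sum} of the errors over every
partition of time into windows. We then show that logarithmically many copies of
any such forecaster bound the error on \emph{each} window. In place of the minimax
theorem we use surrogate means, as in \cite{NRRX,Zhang}. The forecaster is thus
explicit, although we do not analyze its running time.

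\paragraph{Explicit parameters.}
There are two parameters and two nontrivial constraints, which are checked by hand
in Section~\ref{sec:parameters}.

\section{Preliminaries}

We write $[n]:=\{1,\dots,n\}$, $z_+:=\max(z,0)$ and $z_-:=\max(-z,0)$. Until
Section~\ref{sec:parameters}, the horizon $T\ge2$ is a power of two and
$D:=1+\log_2T$. A \emph{dyadic window} is an interval
$\{j\ell+1,\dots,(j+1)\ell\}\subseteq[T]$ whose length $\ell$ is a power of two.
Implied constants depend only on the parameters $H$ and $\gamma$ introduced
below.

\subsection{Sequential calibration}

Our proofs allow outcomes $y_t\in[0,1]$. The adversary may use the whole past,
including the forecaster's coin tosses from earlier rounds. It does not see the
coins of the current round. We often use the fact that calibration error is
subadditive: if a set of rounds is split into parts, its error is at most the sum
of the errors of the parts.

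\subsection{Sign preservation with passes}\label{sec:game}

Fix positive integers $n$ and $\mu$. A pointer makes \emph{requests}
$x_1,x_2,\ldots\in[n]$, and may repeat cells. A labeler answers each request with
$+$, $-$ or \emph{pass} before seeing the next. Our labelers are deterministic and
their guarantees hold for every request sequence. A \emph{run} is a maximal string
of consecutive requests to one cell.

Let $J$ be an interval of request indices and let $\sigma\in\{+,-\}$. A request
$u\in J$ is \emph{$\sigma$-safe in $J$} if $\sigma(x_{u'}-x_u)\ge0$ for every
later $u'\in J$. Thus a plus survives until there is a request to its left, and a
minus survives until there is a request to its right. Define
\begin{align*}
  \signs_\sigma(J)&:=\#\{\text{$\sigma$-safe requests in $J$ answered $\sigma$}\},\\
  \passes_\sigma(J)&:=\#\{\text{cells with a $\sigma$-safe request in $J$ answered pass}\},\\
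  \cost_\sigma(J)&:=\signs_\sigma(J)+\mu\cdot\passes_\sigma(J).
\end{align*}
A pass behaves like $\mu$ signs of both types, except that passes at one cell do
not accumulate.

Two facts are immediate. First, deleting an initial part of $J$ does not increase
its cost. Second, suppose the requests of $J$ are divided among several labelers.
A request that is $\sigma$-safe in $J$ is also $\sigma$-safe in its own
subsequence. So $\cost_\sigma(J)$ is at most the total $\sigma$-cost of those
subsequences that contain a request $\sigma$-safe in $J$.

\section{Overview of Theorem~\ref{thm:main}}

\subsection{Overview of Section~\ref{sec:labeling}}

Give each cell $x$ a height $h(x)$, add a random path $S_x$, and let $\Phi$ be the
expected maximum. Scan the board from left to right, and let $P(x)$ be the expected
increase of the running maximum at $x$. Define $M(x)$ by scanning from right to
left. Each of $\sum_xP(x)$ and $\sum_xM(x)$ is at most $\Phi$. Moreover $P(x)$
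ignores all heights to the right of $x$, so it can pay for the pluses at $x$ for
as long as they survive. Likewise $M(x)$ can pay for the minuses.

When $h(x)$ rises, $P(x)$ grows at the probability that $x$ beats the cells on its
left, and $M(x)$ at the probability that it beats those on its right. The
potential $\Phi$ grows only at the probability that it beats both sides. For a
random walk this is the product of the other two probabilities, which is the
source of the saving. On $w$ cells, the initial potential is then of order
$\sqrt w$. A path with fluctuations $w^H$, where $H<1/2$, lowers the initial
potential at the price of some dependence between the two sides.

To serve all windows, we build a labeler for each pair of window lengths. It
controls pluses on windows of the first length and minuses on windows of the
second. A rule on the rows and columns of the resulting matrix of answers
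reconciles them.

\subsection{Overview of Section~\ref{sec:reduction}}

At resolution $1/n$, a sign corresponds to a forecast that is deliberately off by
about $1/n$. A pass hands the round to the next resolution, where random
fluctuations may leave an error of about $n$ of either sign. So the right weight
for a pass is $\mu=n^2$, and the calibration error is about $1/n$ times the cost
in the game.

The labeler bounds the error \emph{created} in a window. It does not bound the old
error \emph{removed} there, which also counts against that window. But error must
be created before it is removed, so only a small fraction of the windows of each
length can have much removal. When a window has used up its allowance, we give its
remaining rounds to another copy of the forecaster. Each copy hands on at most
half as many rounds as it keeps, so $D$ copies suffice.

\section{A labeling strategy for every window}\label{sec:labeling}

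\begin{definition}\label{def:admissible}
A pair $(H,\gamma)$ with $0<H\le\frac12<\gamma<1$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
  \gamma(1-\gamma)\le H(1-H)\sin^2(\pi H).
\end{equation}
\end{definition}

Admissibility implies $\gamma>1-H\ge H$. This is clear if $H=1/2$, and otherwise
it follows from $\gamma(1-\gamma)<H(1-H)$. This section proves the following
theorem.

\begin{theorem}\label{thm:labeler}
Let $(H,\gamma)$ be admissible, let $n$ be a power of two, and put
\[
  U(\ell):=\ell^\gamma(\mu n^H)^{1-\gamma}.
\]
There is a labeler for at most $T$ requests on $[n]$ with these properties.
\begin{enumerate}
\item[(a)] It passes only when the current run already contains more than $\mu$
requests.
\item[(b)] For every interval $J$ and each $\sigma$,
\[
  \signs_\sigma(J)=O\bigl(D^4U(|J|)\bigr),\qquad
  \passes_\sigma(J)\le1+O\bigl(D^4U(|J|)/\mu\bigr).
\]
\end{enumerate}
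\end{theorem}

A cell that receives a pass during $J$ is either the first cell requested in $J$
or, by (a), is requested more than $\mu$ times in $J$. Hence (a) implies
\begin{equation}\label{eq:fewpasses}
  \#\{\text{cells that receive a pass during }J\}\le1+|J|/\mu .
\end{equation}

\subsection{Description of the strategy}

\paragraph{The noise.}
Put $r_+:=H/\gamma$ and $r_-:=(1-H)/\gamma$. Both lie in $(0,1)$, and
$r_++r_-=1/\gamma$. The next lemma collects the Gaussian facts we need. It is
proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Let $(H,\gamma)$ be admissible. There are a centered Gaussian process
$S_0=0,S_1,S_2,\dots$ and a constant $C_0\ge1$ such that the following holds for
all $w\ge1$, all $h:\{0,\dots,w+1\}\to\mathbb R$, all $x\in[w]$ and all
$z\in\mathbb R$. Set
\begin{equation}\label{eq:XY}
  X:=\max_{0\le y<x}\bigl(h(y)+S_y-S_x\bigr),\qquad
  Y:=\max_{x<y\le w+1}\bigl(h(y)+S_y-S_x\bigr),
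\end{equation}
and $\kappa:=2\sqrt{2\ln T}+5$. Then:
\begin{enumerate}
\item[(i)] $\E\max_{0\le y\le w+1}S_y\le C_0w^H$.
\item[(ii)] $\Pr(X\le z,\ Y\le z)\le\Pr(X\le z)^{r_+}\Pr(Y\le z)^{r_-}$.
\item[(iii)] $\Pr(X\le z)\le(\kappa-1)\,\E(z-X)_++1/T$, and the same holds for $Y$.
\end{enumerate}
\end{lemma}

\paragraph{The height labeler.}
On a board $[w]$, this labeler has two prices $\lambda_+,\lambda_->0$. It keeps
heights $h(0),\dots,h(w+1)$, all initially zero. The two end heights never change.
With $X$ and $Y$ as in \eqref{eq:XY}, define
\[
  \Phi:=\E\max_{0\le y\le w+1}\bigl(h(y)+S_y\bigr),\qquad
  P(x):=\E\bigl(h(x)-X\bigr)_+,\qquad M(x):=\E\bigl(h(x)-Y\bigr)_+ .
\]
On a request $x$, the labeler raises $h(x)$ continuously. It stops at the first
moment, possibly at once, at which one of the following applies, and it uses the
first that does.
\begin{enumerate}
\item If $P(x)\ge\mu\lambda_+$ and $M(x)\ge\mu\lambda_-$, it passes.
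\item If $P(x)$ has grown by $\lambda_+$ during this request, it answers $+$.
\item If $M(x)$ has grown by $\lambda_-$ during this request, it answers $-$.
\end{enumerate}
This is well defined, because $P(x)$ and $M(x)$ are continuous, nondecreasing and
unbounded as functions of $h(x)$.

\subsection{The labeling lemma}

Put $\Lambda:=4(\kappa C_0)^{1-\gamma}$, so that $1\le\Lambda=O(D)$.

\begin{lemma}\label{lem:base}
Let $w\ge1$ and $1\le t\le T$, and let $A,B>0$ satisfy
\begin{equation}\label{eq:tradeoff}
  A^HB^{1-H}\ge\Lambda\,t^\gamma(\mu w^H)^{1-\gamma}.
\end{equation}
There is a labeler on $[w]$ with $\cost_+([u])\le A$ and $\cost_-([u])\le B$ for
every $u\le t$.
\end{lemma}

\begin{proof}
If $A\ge t$, always answer $+$. If $B\ge t$, always answer $-$. Otherwise put
$\Phi_0:=C_0w^H$ and use the height labeler with $\lambda_+:=4\Phi_0/A$ and
$\lambda_-:=4\Phi_0/B$. Both prices are at least $1/T$.

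\emph{The potential bounds the costs.} We have
\[
  P(x)=\E\max_{y\le x}\bigl(h(y)+S_y\bigr)-\E\max_{y<x}\bigl(h(y)+S_y\bigr),
\]
and symmetrically for $M(x)$. The end heights are zero and $S$ is centered, so
telescoping gives $\sum_xP(x)\le\Phi$ and $\sum_xM(x)\le\Phi$.

Consider a cell $x$ with a request that is $+$-safe in $[u]$. From the first such
request through request $u$, no height to the left of $x$ changes, so $P(x)$ does
not decrease. After request $u$, therefore, $P(x)$ is at least $\lambda_+$ times
the number of $+$-safe pluses at $x$. It is also at least $\mu\lambda_+$ if $x$
has a $+$-safe pass. Summing over $x$, and arguing symmetrically for minuses, we
get
\begin{equation}\label{eq:costphi}
  \cost_\sigma([u])\le2\Phi/\lambda_\sigma .
\end{equation}

\emph{The potential grows slowly.} Suppose a request raises $h(x)$ from $z_0$ to
$z_1>z_0$. Write $F_X(z):=\Pr(X\le z)$ and $F_Y(z):=\Pr(Y\le z)$. The increases of
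$P(x)$ and $M(x)$ are
\[
  \int_{z_0}^{z_1}F_X\,dz\le\lambda_+\qquad\text{and}\qquad
  \int_{z_0}^{z_1}F_Y\,dz\le\lambda_- .
\]
Since $\Phi=\E\max(h(x),X,Y)$, Lemma~\ref{lem:noise}(ii) shows that $\Phi$
increases by
\[
  \Delta\Phi=\int_{z_0}^{z_1}\Pr(X\le z,\ Y\le z)\,dz
  \le\int_{z_0}^{z_1}F_X^{r_+}F_Y^{r_-}\,dz .
\]
The condition for a pass fails on $[z_0,z_1)$. By monotonicity, either
$M(x)<\mu\lambda_-$ on all of this interval or $P(x)<\mu\lambda_+$ on all of it.
In the first case Lemma~\ref{lem:noise}(iii) gives $F_Y\le\kappa\mu\lambda_-$
there. H\"older's inequality then yields
\[
  \Delta\Phi\le(\kappa\mu\lambda_-)^{r_++r_--1}
  \int_{z_0}^{z_1}F_X^{r_+}F_Y^{1-r_+}\,dz
  \le(\kappa\mu)^{1/\gamma-1}\lambda_+^{r_+}\lambda_-^{r_-}.
\]
The second case gives the same bound with the roles of $X$ and $Y$ exchanged.

Initially $\Phi\le\Phi_0$. After at most $t$ requests,
\[
  \Phi\le\Phi_0+t(\kappa\mu)^{1/\gamma-1}
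  \Bigl(\frac{4\Phi_0}{A^HB^{1-H}}\Bigr)^{1/\gamma}\le2\Phi_0
\]
by \eqref{eq:tradeoff}. Substituting into \eqref{eq:costphi} proves the lemma.
\end{proof}

\subsection{Two window lengths}

Let $\mathcal L$ be the set of powers of two $\ell$ with $\mu n^H\le\ell\le T$.
Note that $U(\ell)\ge\mu n^H$ for $\ell\in\mathcal L$.

\begin{lemma}\label{lem:pair}
For all $\ell_+,\ell_-\in\mathcal L$ there is a labeler on $[n]$ such that, for
each $\sigma$ and each prefix $J$ of a dyadic window of length $\ell_\sigma$,
\[
  \cost_\sigma(J)\le2D^2\Lambda\,U(\ell_\sigma).
\]
\end{lemma}

\begin{proof}
By reversing the board and exchanging the signs, we may assume that
$m:=\ell_+/\ell_-\ge1$. Call the dyadic windows of length $\ell_-$ \emph{epochs}.
Cut the board into $b:=\min(m,n)$ consecutive \emph{blocks} of width $w:=n/b$. Put
\[
  A:=\Lambda U(\ell_+)/b,\qquad B:=\Lambda U(\ell_-).
\]
Since $m\ge b$,
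\begin{equation}\label{eq:AB}
  A^HB^{1-H}=\Lambda U(\ell_-)\,m^{\gamma H}b^{-H}
  \ge\Lambda U(\ell_-)\,b^{-H(1-\gamma)}
  =\Lambda\,\ell_-^\gamma(\mu w^H)^{1-\gamma}.
\end{equation}

\emph{Stale requests.} If $m\le n$, no request is stale. If $m>n$, we must keep a
cell from collecting pluses in too many epochs. For this we adapt the age classes
of \cite{Zou}. The \emph{age} of request $u$ is
\[
  a_u:=u-\max\bigl(\{u'<u:x_{u'}<x_u\}\cup\{0\}\bigr).
\]
Its \emph{class} is $\lfloor\log_2a_u\rfloor$, which takes at most $D$ values. Call
$u$ \emph{stale} if it has a \emph{witness}: a request $u'$ in an earlier epoch,
with the same cell and the same class, such that no request between $u'$ and $u$
is to the left of that cell. In this case $a_u-a_{u'}=u-u'$.

In one epoch, all stale requests of a given class $j$ are to the same cell. Indeed,
suppose $u_1$ and $u_2$ are such requests with $x_{u_2}<x_{u_1}$, and let $u_1'$
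and $u_2'$ be their witnesses. The request $u_2'$ precedes $u_1$ and cannot lie
between $u_1'$ and $u_1$, so $u_2'<u_1'$. This gives the contradiction
\[
  2^j\le a_{u_1'}\le u_1'-u_2'<u_2-u_2'=a_{u_2}-a_{u_2'}<2^j .
\]

\emph{The labeler.} Pass on every stale request. For each pair of an epoch and a
block, divide the non-stale requests of that pair, in order of arrival, into
\emph{phases} of capacities $1,2,4,\dots$. A phase of capacity $t$ can begin only
if $t\le\ell_-$, so a pair has at most $D$ phases. Answer that phase with a fresh
labeler from Lemma~\ref{lem:base} on the block, with bounds $A$ and $Bt/\ell_-$.
Condition \eqref{eq:tradeoff} follows from \eqref{eq:AB}, because $1-H\le\gamma$
gives $(t/\ell_-)^{1-H}\ge(t/\ell_-)^\gamma$.

\emph{Minus cost.} The phases begun in a pair have total capacity at most twice
the number of requests in the pair. Within one epoch, the phases therefore
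contribute at most $2B$. The stale requests contribute at most
$D\mu\le DU(\ell_-)$. The sum is at most $2D^2\Lambda U(\ell_-)$.

\emph{Plus cost.} Let $J$ be a prefix of a dyadic window of length $\ell_+$. We
claim that at most $Db$ pairs contain a non-stale request that is $+$-safe in $J$.
Suppose $m\le n$. Along the $+$-safe requests, both the epoch and the block are
nondecreasing, so there are at most $m+b=2b\le Db$ such pairs. Suppose $m>n$. Then
blocks are single cells. The non-stale $+$-safe requests with a given cell and
class lie in one epoch, since otherwise the first would be a witness for the last.
This proves the claim.

The phases thus contribute at most $Db\cdot D\cdot A=D^2\Lambda U(\ell_+)$. Stale
requests exist only if $m>n$, and they contribute at most $n\mu$. In that case
\[
  U(\ell_+)=m^\gamma U(\ell_-)\ge n^{\gamma+H}\mu\ge n\mu ,
\]
which completes the proof.
\end{proof}

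\subsection{Completing the proof of Theorem~\ref{thm:labeler}}

Give every request to all the labelers of Lemma~\ref{lem:pair}. Arrange their
answers in a matrix, with rows indexed by $\ell_+\in\mathcal L$ and columns by
$\ell_-\in\mathcal L$. Our answer is determined as follows.
\begin{enumerate}
\item If every row contains a $+$, answer $+$. (This applies if $\mathcal L$ is
empty.)
\item Otherwise, if every column contains a $-$, answer $-$.
\item Otherwise call the request \emph{neutral}. Let $k^+$ count the neutral
requests to its cell since the last request to the left of that cell, or since the
start if there was none. Define $k^-$ in the same way with right in place of left.
Both counts include the current request. Answer $+$ if $k^+\le\mu$, otherwise
answer $-$ if $k^-\le\mu$, and otherwise pass.
\end{enumerate}
The smaller of $k^+$ and $k^-$ is the number of neutral requests so far in the
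current run. A pass therefore needs more than $\mu$ of them, which proves (a).

We prove (b) for $\sigma=+$. The other case is the same, with rows and columns
exchanged. If $|J|<\mu n^H$, then $|J|\le U(|J|)$, and (b) follows from
$\signs_+(J)\le|J|$ and \eqref{eq:fewpasses}.

Otherwise let $\ell\in\mathcal L$ be the least power of two with $\ell\ge|J|$. Let
$\Sigma$ be the sum of $\cost_+(J)$ over the labelers in row $\ell$. The interval
$J$ meets at most two dyadic windows of length $\ell$, and each intersection is a
final part of a prefix. By Lemma~\ref{lem:pair},
\[
  \Sigma\le4D^3\Lambda U(\ell)=O\bigl(D^4U(|J|)\bigr).
\]
At most $\Sigma$ of the $+$-safe requests in $J$ are answered by rule~1.

At a neutral request some column contains no $-$, so some labeler in row $\ell$
answers $+$ or passes. Let $k_x$ be the number of neutral requests to $x$ that are
$+$-safe in $J$. If the row passes on one of them, cell $x$ contributes at least
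$\mu$ to $\Sigma$, and otherwise it contributes at least $k_x$. Thus
\[
  \sum_x\min(k_x,\mu)\le\Sigma .
\]
The count $k^+$ strictly increases along these $k_x$ requests, so we answer $+$ to
at most $\min(k_x,\mu)$ of them. Hence $\signs_+(J)\le2\Sigma$.

Finally, suppose we make a $+$-safe pass at a cell $x$ other than the first cell
requested in $J$. Its run began inside $J$, and the requests of that run in $J$ are
all $+$-safe, so $k_x>\mu$. Hence $\passes_+(J)\le1+\Sigma/\mu$. \qed

\section{From sign preservation to calibration on every window}\label{sec:reduction}

This section turns Theorem~\ref{thm:labeler} into a forecaster.

\begin{theorem}\label{thm:reduction}
Let $(H,\gamma)$ be admissible and suppose that
\begin{equation}\label{eq:balance}
  (2+H)(1-\gamma)\le1 .
\end{equation}
For every $\delta\in(0,1)$ there is a forecaster such that, against every adversary
and with probability at least $1-\delta$, every window $I\subseteq[T]$ satisfies
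\[
  \calerr(I)=O\bigl(|I|^\gamma\log^8(T/\delta)\bigr).
\]
\end{theorem}

We first build a \emph{basic forecaster} that controls sums of errors over
partitions (Lemma~\ref{lem:partition}). We then combine copies of it.

\subsection{Description of the strategy}

\paragraph{Levels and labelers.}
Let $N\le T$ be the least power of two with $N^2\ge T$. The \emph{levels} are
$n=1,2,4,\dots,N$. At level $n$, cell $x\in[n]$ is the interval $[(x-1)/n,x/n)$,
and the last cell also contains $1$. For $n\ge2$, the \emph{parent} of cell $x$ is
cell $\lceil x/2\rceil$ at level $n/2$.

Each level has three labelers from Theorem~\ref{thm:labeler}, on the board $[n]$
with $\mu=n^2$. Requests to cell $x$ go to the labeler numbered $x\bmod3$. By
\eqref{eq:balance}, these labelers have
\begin{equation}\label{eq:Ulevel}
  U(\ell)=\ell^\gamma n^{(2+H)(1-\gamma)}\le n\ell^\gamma .
\end{equation}

\paragraph{Accounts.}
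Cell $x$ at level $n$ has a \emph{plus account} with value $v=(x-2)/n$ and a
\emph{minus account} with value $v=(x+1)/n$. Order the accounts of each level by
value, breaking ties in a fixed way. Each account has a \emph{balance} $Z$,
initially zero, which may take either sign.

Every round selects one account. The forecast is its value $v$ clipped to $[0,1]$,
and $y_t-v$ is added to its balance. Since $v\in[-1,2]$, a balance changes by at
most $2$ per round. If $v<0$ then $0\le y_t-p_t\le y_t-v$, and symmetrically if
$v>1$. Writing $Z(t)$ for the balance after round $t$, we therefore have
\begin{equation}\label{eq:accounts}
  \calerr\bigl((s,t]\bigr)\le\sum_{\text{accounts}}|Z(t)-Z(s)| .
\end{equation}

\paragraph{Selecting an account.}
The routine $\Select(e)$ takes a number $e\in[0,1]$, which plays the role of the
mean of the next outcome.
\begin{enumerate}
\item \emph{Removal.} For each level $n$ in increasing order, make two tests.
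\begin{itemize}
\item If some account of level $n$ has $Z>2$, take the largest such account. Return
it if its value satisfies $e\le v-1/n$.
\item If some account of level $n$ has $Z<-2$, take the smallest such account.
Return it if its value satisfies $e\ge v+1/n$.
\end{itemize}
\item \emph{Placement.} If nothing was returned, go through the levels in
increasing order and request the cell containing $e$. On a pass, continue to the
next level. On a sign, return that cell's account of that sign.
\end{enumerate}
Level $N$ never passes, by Theorem~\ref{thm:labeler}(a), so an account is always
returned. We call the two kinds of removal \emph{positive} and \emph{negative}. A
negative removal leaves $Z\le0$. Thus \emph{only a placement can take a balance from
at most $2$ to more than $2$.}

\paragraph{Surrogate means.}
In round $t$ the forecaster draws a number $e_t$ and runs $\Select(e_t)$. The draw
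uses exponential weights and two-point randomization, as in \cite{Foster,NRRX}.

A \emph{test} is a triple $(a,s,\eta)$, where $a$ is an account, $0\le s<T$, and
$\eta=\pm1/(2n')$ for some level $n'$. Its weight after round $t$ is
\[
  \exp\Bigl(\sum_{s<u\le t:\ a\text{ selected in round }u}
  \bigl(\eta(y_u-e_u)-\eta^2\bigr)\Bigr).
\]
Let $\Psi_t$ be the total weight. Then $\Psi_0\le8T^2D$.

At the start of round $t$, for $e\in\{0,1/T,\dots,1\}$, let $a(e)$ be the account
that $\Select(e)$ would return. Let $c(e)$ be the sum of $\eta$ times the current
weight over all tests $(a(e),s,\eta)$ with $s<t$. If $c(0)\le0$, take $e_t=0$.
Otherwise, if $c(1)\ge0$, take $e_t=1$. Otherwise there is a grid point $e$ with
$c(e)>0\ge c(e+1/T)$. Draw $e_t$ from $\{e,e+1/T\}$ so that $\E\,c(e_t)=0$.

\subsection{The partition lemma}

\begin{lemma}\label{lem:partition}
Assume the hypotheses of Theorem~\ref{thm:reduction}. There is a number
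$K=O(D^5\log(T/\delta))$, with $K\ge1$, such that the basic forecaster has the
following property with probability at least $1-\delta$. For every $t\le T$ and
every partition of $[t]$ into windows $I_1,\dots,I_k$,
\[
  \sum_{i=1}^k\calerr(I_i)\le K\sum_{i=1}^k|I_i|^\gamma .
\]
\end{lemma}

\subsection{Lemmas for the proof of Lemma~\ref{lem:partition}}

The first lemma says that the surrogates behave like conditional means on every
account and every window. Put $L:=\ln(3\Psi_0/\delta)$, so that
$1\le L=O(\log(T/\delta))$.

\begin{lemma}\label{lem:surrogate}
With probability at least $1-\delta$, the following holds for every account, every
window and every $\ell\le T$. Suppose that the account has level $n$, that the
window has length at most $\ell$, and that the account is selected $k$ times in the
window. Then, summing over those $k$ rounds,
\begin{equation}\label{eq:noise}
  \Bigl|\sum(y_u-e_u)\Bigr|
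  \le\min\Bigl\{\frac k{2n}+2nL,\ 3L\sqrt\ell\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
For $|z|\le1/2$ we have $\exp(z-z^2)\le1+z$. Hence
\[
  \Psi_t\le\Psi_{t-1}+c(e_t)(y_t-e_t).
\]
If $e_t$ is chosen by one of the first two cases, the last term is nonpositive. In
the third case, $y_t$ and $e_t$ are conditionally independent given the past. The
last term then has conditional expectation
$\E[c(e_t)(e-e_t)]\le\Psi_{t-1}/T$. So $(1+1/T)^{-t}\Psi_t$ is a nonnegative
supermartingale. By Ville's inequality, with probability at least $1-\delta$ we
have $\Psi_t\le3\Psi_0/\delta$ for all $t\le T$.

On this event every weight is at most $\exp(L)$. Using both signs of $\eta$, the
left side of \eqref{eq:noise} is at most $k/(2n')+2n'L$ for every level $n'$. Take
$n'=n$ for the first bound. For the second, take the level with
$\sqrt\ell/2<n'\le\sqrt\ell$.
\end{proof}

The second lemma bounds the error that is created in a window and is still present
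at its end.

\begin{lemma}\label{lem:growth}
On the event of Lemma~\ref{lem:surrogate}, every window $I=(s,t]$ of length $\ell$
satisfies
\[
  \sum_{\text{accounts}}\bigl(Z(t)_+-Z(s)_+\bigr)_+=O(LD^5\ell^\gamma).
\]
The same bound holds with $Z(\cdot)_-$ in place of $Z(\cdot)_+$.
\end{lemma}

\begin{proof}
The two statements are symmetric, so we prove the first. Call the summand the
\emph{gain} of the account. We fix a level $n$ and show that its accounts gain
$O(LD^4\ell^\gamma)$ in total. This suffices because there are at most $D$ levels.

\emph{Case 1: accounts with no placement in $I$.} Such an account can gain only if
it is used for a positive removal in $I$, and so only if $Z(s)>2$. If its balance
ever falls to $2$ or less, it stays there, and the gain is zero. So an account that
gains has $Z>2$ throughout $[s,t]$. Among the accounts with this property, only the
largest can be used for a removal. Each of its updates has $e_u-v<0$, so by
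\eqref{eq:noise} it gains at most $3L\sqrt\ell$.

\emph{Case 2: accounts with a placement in $I$.} We first count them. There are at
most $2n$. If $n\ge2$, a placement is preceded in the same round by a pass at the
parent cell. By \eqref{eq:fewpasses}, at most $3+4\ell/n^2$ cells of level $n/2$
receive a pass in $I$, and each has four accounts below it. The number of accounts
in this case is therefore $O(\min\{n,1+\ell/n^2\})=O(\ell^{1/3})$.

An account with $Z(t)\le2$ gains at most $2$. Let $\mathcal A$ be the set of the
remaining accounts in this case. Fix one of them, with cell $x$ and value $v$. Let
$s'$ be the last time in $[s,t]$ with $Z(s')\le2$, or let $s'=s$ if there is none.
The gain is at most $2+(Z(t)-Z(s'))_+$. In either case the account has a placement
in $(s',t]$.

We claim that every placement on this account in $(s',t]$ is $+$-safe among the
requests that its labeler receives during $I$, and that the same is true of the
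accompanying pass at the parent. Distinct cells of one labeler are at least three
apart. A later request in a round $u'\le t$ to a smaller cell of either labeler
would thus give
\[
  e_{u'}\le\frac{x-3}n\qquad\text{or}\qquad
  e_{u'}\le\frac{\lceil x/2\rceil-3}{n/2}\le\frac{x-3}n .
\]
In both cases $e_{u'}\le v-1/n$. Our account has $Z>2$ at the start of round $u'$,
so the largest account of level $n$ with $Z>2$ passes the removal test. Round $u'$
is then a removal and makes no request. This contradiction proves the claim.

Suppose the account is selected $k$ times in $(s',t]$, and that $k_+$ of these are
placements with sign $+$. These $k_+$ rounds have $e_u-v\le2/n$. The others are
placements with sign $-$ or positive removals, so they have $e_u-v\le-1/n$. By
\eqref{eq:noise},
\[
  Z(t)-Z(s')\le\frac{3k_+-k}n+\sum(y_u-e_u)
  \le\frac{3k_+}n+3L\min\{n,\sqrt\ell\}.
\]
Now combine the claim with Theorem~\ref{thm:labeler}(b) and \eqref{eq:Ulevel}. At
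level $n$ we get $\sum_{\mathcal A}k_+=O(D^4n\ell^\gamma)$. At level $n/2$, the
bound on safe passes gives $|\mathcal A|=O(1+D^4\ell^\gamma/n)$, which is also
trivially true for $n=1$. The total gain in Case~2 is therefore
\[
  O(\ell^{1/3})+O(D^4\ell^\gamma)+O(L\sqrt\ell)+O(LD^4\ell^\gamma).
\]
Since $\gamma>1/2$, both cases are $O(LD^4\ell^\gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:partition}}

Work on the event of Lemma~\ref{lem:surrogate}, and write $I_i=(t_{i-1},t_i]$ with
$t_0=0$. For each account,
\[
  |Z(t_i)-Z(t_{i-1})|=|Z(t_i)_+-Z(t_{i-1})_+|+|Z(t_i)_--Z(t_{i-1})_-| .
\]
The sequences $(Z(t_i)_+)_i$ and $(Z(t_i)_-)_i$ are nonnegative and start at zero.
So the total decrease of each is at most its total increase. Sum over the accounts,
bound the increases by Lemma~\ref{lem:growth}, and apply \eqref{eq:accounts}. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

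This step uses nothing about the basic forecaster except
Lemma~\ref{lem:partition}. Take $D$ copies of it, with independent coins. Let $K$
be the number from that lemma for failure probability $\delta/D$, and put
$\Gamma:=(2D+3)K$.

Each round is given to one copy, and a copy sees only its own rounds. A dyadic
window $J$ becomes \emph{saturated} for copy $j$ once the calibration error of the
rounds of $J$ given so far to copy $j$ reaches $\Gamma|J|^\gamma$. It then stays
saturated. Round $t$ goes to the first copy that has no saturated dyadic window
containing $t$. If there is no such copy, we forecast $0$.

The assignment of a round depends only on the past. Each copy therefore faces a
legitimate adversary, which simulates the other copies and may be continued
arbitrarily until the copy has played $T$ rounds. With probability at least
$1-\delta$, the conclusion of Lemma~\ref{lem:partition} holds for all copies. We
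work on this event.

\paragraph{Every round is assigned.}
Let $T_j$ be the number of rounds given to copy $j$. Fix a length $\ell$, and suppose
that $Q\ge1$ dyadic windows of length $\ell$ become saturated for copy $j$. Number
the rounds of copy $j$ consecutively. In this numbering, its rounds in the saturated
windows form $Q$ disjoint intervals. Each has length at most $\ell$ and error at
least $\Gamma\ell^\gamma$, since the copy gets no further rounds in a window after
saturation. These intervals extend to a partition of $[T_j]$ by adding at most
$Q+1+T_j/\ell$ intervals of length at most $\ell$. Lemma~\ref{lem:partition} gives
\[
  Q\,\Gamma\ell^\gamma\le K(3Q+T_j/\ell)\,\ell^\gamma,
  \qquad\text{and so}\qquad Q\ell\le\frac{T_j}{2D}.
\]
There are $D$ lengths, so the windows saturated for copy $j$ cover at most $T_j/2$
rounds.

Let $R_j$ count the rounds given to none of the first $j$ copies, with $R_0=T$. We
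have shown that $R_j\le T_j/2\le R_{j-1}/2$. Hence $R_D\le T/2^D<1$.

\paragraph{Every window has small error.}
One round changes a calibration error by at most one. So each copy has error at most
$\Gamma|J|^\gamma+1$ on its rounds in a dyadic window $J$. By subadditivity,
$\calerr(J)\le2D\Gamma|J|^\gamma$.

Any window $I$ is a disjoint union of dyadic windows, with at most two of each
length. Summing a geometric series gives
\[
  \calerr(I)=O(D\Gamma|I|^\gamma)=O\bigl(|I|^\gamma D^7\log(T/\delta)\bigr),
\]
which proves the theorem. \qed

\section{Explicit parameters and the main theorem}\label{sec:parameters}

\begin{proposition}\label{prop:parameters}
The pair $(H,\gamma)=(0.4509,\,0.592)$ is admissible and satisfies
\eqref{eq:balance}.
\end{proposition}

\begin{proof}
We have $(2+H)(1-\gamma)=0.9999672<1$. Since $H=\frac12-0.0491$, we have
$H(1-H)>0.2475$ and $\sin^2(\pi H)\ge1-(0.0491\pi)^2>0.9762$. The product of these
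two numbers exceeds $0.2416$, whereas $\gamma(1-\gamma)=0.241536$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $j\ge0$, play the rounds $2^j,\dots,2^{j+1}-1$ with a fresh forecaster from
Theorem~\ref{thm:reduction}. Give it the parameters of
Proposition~\ref{prop:parameters}, the horizon $2^{j+1}$ and the failure
probability $\delta2^{-j-1}$. With probability at least $1-\delta$, all these
forecasters succeed.

A window $[s,t]$ consists of at most two partial stages and some complete stages.
The lengths of the complete stages are distinct powers of two, each at most
$t-s+1$. In every stage that meets the window, the logarithmic factor is
$O(\log^8(2t/\delta))$. Subadditivity and a geometric sum finish the proof.
\end{proof}

\begin{remark}
The pair $(1/2,3/5)$ is also admissible and satisfies \eqref{eq:balance}. For it,
$S$ is a Gaussian random walk and Lemma~\ref{lem:noise}(ii) follows from
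independence. The exponent $3/5$ on every window therefore needs no
hypercontractivity.
\end{remark}

\begin{remark}
Take $\mu=1$ and $A=B$ in Lemma~\ref{lem:base}, and write a plus whenever the labeler
passes. This gives a strategy for the sign-preservation-with-reuse game of
\cite{DDFGKO} that leaves $\widetilde O(n^{0.184}t^{0.592})$ signs after $t$ rounds
on $n$ cells. The two exponents sum to $0.776$, compared with about $0.9657$ in
\cite{DF}.
\end{remark}

\appendix
\section{Verification of the properties of the noise}\label{app:noise}

We prove Lemma~\ref{lem:noise}. Put $a:=1-2H\in[0,1)$. Let
$(\zeta_k)_{k\in\mathbb Z}$ be independent standard normal variables, and define
the fractionally differenced sequence \cite{Hosking}
\[
  \xi_k:=\sum_{j\ge0}c_j\zeta_{k-j},\qquad\text{where}\quad
  \sum_{j\ge0}c_jz^j=(1-z)^{a/2}.
\]
This is a stationary Gaussian sequence with $c_0=1$ and
\[
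  \E\,\xi_j\xi_k=\frac1{2\pi}\int_{-\pi}^{\pi}
  e^{i(k-j)\theta}\,|1-e^{i\theta}|^a\,d\theta .
\]
Set $S_y:=\xi_1+\dots+\xi_y$.

\paragraph{Proof of (i).}
For $k\ge1$,
\[
  \E(S_{y+k}-S_y)^2=\frac1{2\pi}\int_{-\pi}^{\pi}
  |1-e^{ik\theta}|^2\,|1-e^{i\theta}|^{a-2}\,d\theta
  =O\Bigl(\int_0^\infty\min(k^2\theta^2,1)\,\theta^{a-2}\,d\theta\Bigr)=O(k^{2H}).
\]
In the $L^2$ metric of $S$, the set $\{0,\dots,w+1\}$ thus has diameter $O(w^H)$ and
covering numbers $\mathcal N(\varepsilon)=O(1+w\varepsilon^{-1/H})$. Dudley's
inequality \cite{Dudley} bounds the expected maximum of a centered Gaussian process
by a constant times
$\int_0^{\mathrm{diam}}\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon$. Here this
is $O(w^H)$.

\paragraph{Proof of (ii).}
We first bound the correlation between the two sides of $x$, by the argument of
Helson and Szeg\H{o} \cite{HeSz}. Take real linear forms
$V=\sum_{k=1}^xv_k\xi_k$ and $V'=\sum_{k=x+1}^{w+1}v'_k\xi_k$, and put
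$f(\theta):=\sum v_ke^{ik\theta}$ and $g(\theta):=\sum v'_ke^{ik\theta}$. The
function $\bar fg$ has only positive frequencies, and $(1-e^{i\theta})^a$ has only
nonnegative ones. Their product therefore has integral zero.

Write $(1-e^{i\theta})^a=|1-e^{i\theta}|^ae^{i\phi(\theta)}$, where
$|\phi|\le\pi a/2$. With $c:=\cos(\pi a/2)$, it follows that
\[
  \E\,VV'=\frac1{2\pi}\int_{-\pi}^{\pi}
  \bar fg\,|1-e^{i\theta}|^a\,(1-ce^{i\phi})\,d\theta .
\]
We have $|1-ce^{i\phi}|^2=1-2c\cos\phi+c^2\le1-c^2=\cos^2(\pi H)$. By
Cauchy--Schwarz, the correlation of $V$ and $V'$ is at most $\rho:=\cos(\pi H)$ in
absolute value.

Now take canonical coordinates for the nondegenerate Gaussian vectors
$(\xi_1,\dots,\xi_x)$ and $(\xi_{x+1},\dots,\xi_{w+1})$. They become standard
Gaussian vectors $G$ and $G'$ whose cross-covariance matrix is diagonal, with
entries in $[0,\rho]$. For such vectors, the two-function form of Nelson's
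hypercontractive inequality \cite{Nelson} states that
\[
  \E\,F(G)F'(G')\le\|F(G)\|_q\,\|F'(G')\|_{q'}
\]
for nonnegative functions $F$ and $F'$, whenever $q,q'>1$ and
$(q-1)(q'-1)\ge\rho^2$.

Take $q=1/r_+$ and $q'=1/r_-$. By \eqref{eq:admissible},
\[
  (q-1)(q'-1)=\frac{(\gamma-H)(\gamma+H-1)}{H(1-H)}
  =1-\frac{\gamma(1-\gamma)}{H(1-H)}\ge\rho^2 .
\]
The variable $X$ is a function of $G$, and $Y$ is a function of $G'$. Applying the
inequality to the indicators of $\{X\le z\}$ and $\{Y\le z\}$ gives (ii).

\paragraph{Proof of (iii).}
We have $X=-\xi_x+\max_{y<x}(h(y)+S_y-S_{x-1})$. So $X$ is the sum of the standard
normal variable $-\zeta_x$ and a function of $(\zeta_k)_{k<x}$. A real stationary
Gaussian sequence has the same law when reversed, so $Y$ is also distributed as a
standard normal variable plus an independent one. Conditioning on the independent
part, it suffices to prove the inequality for a standard normal variable $\zeta$.

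Let $F$ be its distribution function, and put $R:=\sqrt{2\ln T}$. If $z<-R$, then
$F(z)\le\exp(-R^2/2)=1/T$. Suppose $z\ge-R$. The Mills ratio bound
$F'(u)/F(u)\le1+u_-$ shows that $(\ln F)'\le R+2$ on $[z-1,z]$. Hence
\[
  \E(z-\zeta)_+\ge\int_0^1F(z-u)\,du
  \ge F(z)\int_0^1e^{-(R+2)u}\,du\ge\frac{F(z)}{2R+4}=\frac{F(z)}{\kappa-1}.
\]
This proves (iii) and completes the proof of Lemma~\ref{lem:noise}. \qed

\end{document}
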